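\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\title{The Elliptical Potential Lemma in a Single Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Elliptical Potential Lemma with exponent $p$ bounds the trace of a positive matrix. We determine how large the top eigenvalue of that matrix can be. A dimension-free bound exists if and only if $p\le 2$, and we compute the best one exactly. For $p=1$ it is given by Gauss's arithmetic--geometric mean. In dimension $d$ and after $T$ steps, the worst case has order $\log T\cdot\min(d,\log T)$ for $p=1$ and $(\log\min(d,T))^{p-2}$ for $p>2$.
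\end{abstract}

\section{Introduction}

Let $u_1,\dots,u_T$ lie in the unit ball of $\R^d$, and let $V_t=aI+\sum_{s<t}u_su_s^\top$ with $a>0$. The Elliptical Potential Lemma bounds $\sum_t u_t^\top V_{t+1}^{-1}u_t$ by $d\log(1+T/(ad))$, and underlies the analysis of online regression and linear bandits \cite{CBL,APS}. Carpentier, Vernade and Abbasi-Yadkori \cite{CVA} extended it to every power $p>0$ by charging each term to the increments of the eigenvalues. Their argument gives
\begin{equation}\label{eq:trace}
\sum_{t=1}^T u_t^\top V_{t+1}^{-p}u_t\le\sum_{i=1}^d\int_a^{\lambda_i(V_{T+1})}y^{-p}\,dy .
\end{equation}
The right side has one scalar integral per dimension. The left side is the trace of
\[
S_p=\sum_{t=1}^T V_{t+1}^{-p/2}u_tu_t^\top V_{t+1}^{-p/2}.
\]
This note asks whether each fixed direction pays only one such integral and, if not, how large the operator norm $\|S_p\|$ can be. One integral suffices only for $p=2$. Below $2$ there is a larger dimension-free bound, which we find exactly. Above $2$ there is none.

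Work on the tightness of the lemma \cite{LWZ} and on other exponents \cite{ZDV} concerns scalar sums. The closest result is Lemma~3.3 of Xie, Wang, Wu and Li \cite{XWWL}, who need $\|S_1\|$ to analyse full-matrix AdaGrad and one-sided Shampoo. Without discounting, and with $b=\|V_{T+1}\|$, it gives
\begin{equation}\label{eq:xie}
\|S_1\|\le c_1\Big(1+\log\Big(1+\frac da\sum_t\|u_t\|^2\Big)\Big)\log\frac ba+c_2
\end{equation}
for absolute constants $c_1,c_2$. We replace the right side by the best possible function of $b/a$. We know of no earlier proof that a second logarithm is necessary, and of no treatment of $\|S_p\|$ for general $p$.

Our upper bounds start from the standard resolvent representation of matrix powers \cite{Bhatia}. The main work is in the lower bounds, where we show that any dimension-free bound comes from a telescoping potential, to which Loewner's theorem applies. Deriving a potential from an inequality is in the spirit of the Burkholder method \cite{FRS}, and combining a reusable catalyst with the Hahn--Banach theorem is familiar from resource theories \cite{Fritz}. For $p=1$ we also pair a geometric diagonal matrix with a Toeplitz matrix, a device reminiscent of McIntosh's commutator counterexample \cite{McI}.

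\section{Setting and problem}

For $0<a<b$, a \emph{run in $[a,b]$} is a sequence as above with $V_{T+1}\preceq bI$. For a real function $f$, put
\[
S_f=\sum_{t=1}^T f(V_{t+1})u_tu_t^\top f(V_{t+1}),\qquad C_f(a,b)=\sup\|S_f\|,
\]
where the supremum is over runs in $[a,b]$ of every dimension and length. We write $C_p$ when $f(y)=y^{-p/2}$. We also write $M_p(d,T)$ for the supremum of $\|S_p\|$ when $a=1$ and $d,T$ are fixed. It is nondecreasing in $d$ and $T$, and at least $2^{-p}$.

All our upper bounds go through resolvents. Given a unit vector $x$, let
\[
\Phi(z)=\big(x^\top(V_{t+1}-zI)^{-1}u_t\big)_{t\le T}\in\C^T .
\]

\begin{lemma}\label{lem:res}
For a run in $[a,b]$ and any real $s>-a$,
\[
\|\Phi(-s)\|^2\le\frac1{a+s}-\frac1{b+s}=\frac{b-a}{(a+s)(b+s)} .
\]
\end{lemma}
\begin{proof}
With $P=V_t+sI$, $Q=V_{t+1}+sI$ and $\Delta=Q-P$, we have
\[
P^{-1}-Q^{-1}-Q^{-1}\Delta Q^{-1}=Q^{-1}\Delta P^{-1}\Delta Q^{-1}\succeq0 .
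\]
Evaluate at $x$ and sum over $t$.
\end{proof}

\subsection{Main results}

The first result says which potentials admit a dimension-free bound, and gives the best one.

\begin{proposition}[Directional Elliptical Potential Lemma]\label{prop:general}
Let $f$ be holomorphic on $\C\setminus(-\infty,0]$ and real on $(0,\infty)$, and let $0<a<b$. Then $C_f(a,b)$ is finite if and only if
\begin{equation}\label{eq:rep}
f(y)=c+\int\frac{d\mu(s)}{y+s}
\end{equation}
for a real $c$ and a signed measure $\mu$ on $[0,\infty)$ with $\int(1+s)^{-1}d|\mu|<\infty$. In that case
\begin{equation}\label{eq:exact}
C_f(a,b)=(b-a)\bigg(|c|+\int\frac{d|\mu|(s)}{\sqrt{(a+s)(b+s)}}\bigg)^2 .
\end{equation}
\end{proposition}

\begin{proposition}[Powers]\label{prop:powers}
If $p>2$, then $C_p(a,b)=\infty$ for all $0<a<b$. If $0<p\le2$, then
\begin{equation}\label{eq:arcsine}
C_p(a,b)=(b-a)\bigg(\frac1\pi\int_a^b\frac{y^{-p/2}\,dy}{\sqrt{(y-a)(b-y)}}\bigg)^2 .
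\end{equation}
In particular, with $\operatorname{AGM}$ the arithmetic--geometric mean,
\begin{align*}
&\text{if } 0<p<1, & \sup_{a}C_p(a,b)&=\frac{\Gamma(\frac{1-p}2)^2}{\pi\,\Gamma(1-\frac p2)^2}\;b^{1-p},\\
&\text{if } p=1, & C_1(a,b)&=\frac{b-a}{\operatorname{AGM}(\sqrt a,\sqrt b)^2}\le\frac1{\pi^2}\log^2\frac{16b}a,\\
&\text{if } 1<p\le2, & \sup_{b}C_p(a,b)&=\frac{\Gamma(\frac{p-1}2)^2}{\pi\,\Gamma(\frac p2)^2}\;a^{1-p}.
\end{align*}
Moreover, $C_1(a,b)\ge(1-a/b)\,\pi^{-2}\log^2(16b/a)$.
\end{proposition}

The last result gives the order of the worst case for every dimension and horizon.

\begin{proposition}[Fixed dimension and horizon]\label{prop:finite}
For all $d,T\ge1$, up to positive factors depending only on $p$,
\[
M_p(d,T)\asymp
\begin{cases}
T^{1-p} & \text{if } 0<p<1,\\
\log(2T)\,\min\{d,\log(2T)\} & \text{if } p=1,\\
1 & \text{if } 1<p\le2,\\
\big(\log(2\min\{d,T\})\big)^{p-2} & \text{if } p>2.
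\end{cases}
\]
Moreover, as $T\to\infty$,
\[
M_1(d,T)\sim d\log T\ \text{ if }\ \frac d{\log T}\to0,\qquad
M_1(d,T)\sim\frac{\log^2T}{\pi^2}\ \text{ if }\ \frac d{\log T}\to\infty .
\]
\end{proposition}

Section~\ref{sec:proofs} proves the three propositions, using constructions that are carried out in Section~\ref{sec:tech}.

\subsection{Discussion on the price of non-commutativity}

If the $V_t$ commute, then $\|S_p\|\le\int_a^by^{-p}dy$. Now the bound in Lemma~\ref{lem:res} is the squared norm of $y\mapsto1/(y+s)$ in $L^2[a,b]$. So \eqref{eq:exact} is what one obtains by estimating $\int_a^bf^2$ through \eqref{eq:rep} and the triangle inequality. For $0<p<2$ that estimate is strict, because different resolvents are not proportional. Non-commuting matrices recover exactly what the triangle inequality loses.

For $p=1$ and $d=o(\log T)$, a single direction can carry asymptotically the whole classical bound $d\log T$. For larger $d$ the worst case saturates. Thus the dimension can be removed from \eqref{eq:xie}, but the second logarithm cannot.

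The upper bounds of Propositions~\ref{prop:general} and~\ref{prop:powers} extend in two ways. First, they hold for positive semidefinite increments $\Delta_t$ of any rank and norm, as needed for the structured preconditioners of \cite{XWWL}: take $\Delta_t^{1/2}(V_{t+1}-zI)^{-1}x$ as the entries of $\Phi$. Second, in the rank-one setting they hold with $V_t$ in place of $V_{t+1}$, as is usual for bandits, at the cost of a factor $(1+1/a)^2$. Indeed, for $s\ge0$ the Sherman--Morrison formula shows that $(V_t+sI)^{-1}u_t$ is $(V_{t+1}+sI)^{-1}u_t$ times a scalar in $[1,1+1/a]$.

\section{Proofs of the main results}\label{sec:proofs}

The lower bounds are assembled from pieces of runs. A \emph{move in $[a,b]$} consists of a vector $x\in\R^n$, not necessarily of unit length, and matrices
\[
aI\preceq W_0\preceq\dots\preceq W_k\preceq bI,\qquad W_i-W_{i-1}=w_iw_i^\top,\quad\|w_i\|\le1 .
\]
Its \emph{size} is $\max(n,k)$ and its \emph{gain} is $\gamma=\sum_i(x^\top f(W_i)w_i)^2$. Its \emph{source} $\nu$ and \emph{target} $\nu'$ are the spectral measures defined by
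\[
\int h\,d\nu=x^\top h(W_0)x,\qquad\int h\,d\nu'=x^\top h(W_k)x .
\]
Its \emph{flux} is the function $D(y)=\nu'((y,b])-\nu((y,b])$ on $[a,b]$, the net mass carried across the level $y$.

A move can be repeated by feeding mass in at $a$ and collecting it at $b$. Lemma~\ref{lem:recycle} shows that, if $D\le\beta$ with $\beta>0$, then for every $m\ge1$ some run in $[a,b]$ satisfies
\begin{equation}\label{eq:recycle}
\|S_f\|\ge\frac{m\gamma}{\|x\|^2+m\beta}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Suppose \eqref{eq:rep} holds and let $x$ be a unit vector. Then $(x^\top S_fx)^{1/2}$ is the norm of
\[
c\,(x^\top u_t)_{t\le T}+\int\Phi(-s)\,d\mu(s).
\]
Since $\sum_t(x^\top u_t)^2\le b-a$, the triangle inequality and Lemma~\ref{lem:res} give ``$\le$'' in \eqref{eq:exact}.

Conversely, suppose $C=C_f(a,b)$ is finite.

\emph{Step 1: a telescoping potential.}
Let $E$ be the span of the indicators $1_{[a,y)}$, $y\in[a,b]$, as functions on $[a,b]$. They all vanish at $b$, so $\mathcal N(D)=C\max D$ is nonnegative and sublinear on $E$. The flux of a move lies in $E$, since
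\begin{equation}\label{eq:flux}
D=\int1_{[a,y)}\,d(\nu'-\nu)(y).
\end{equation}
The pairs $(D,\gamma)$ coming from moves form a convex cone $\mathcal K$. Indeed, we may rescale $x$, and we may take the direct sum of two moves and perform their steps one after the other. Letting $m\to\infty$ and then $\beta\downarrow\max D$ in \eqref{eq:recycle} shows that $\gamma\le\mathcal N(D)$ on $\mathcal K$. Therefore
\[
\widetilde{\mathcal N}(D)=\inf_{(D',\gamma)\in\mathcal K}\big[\mathcal N(D+D')-\gamma\big]
\]
lies between $-\mathcal N(-D)$ and $\mathcal N(D)$, and it is sublinear. By the Hahn--Banach theorem there is a linear functional $\chi\le\widetilde{\mathcal N}$ on $E$. For $(D,\gamma)\in\mathcal K$ we have $\chi(-D)\le-\gamma$, that is, $\chi(D)\ge\gamma$.

Put $g(y)=\chi(1_{[a,y)})$. Then $g(a)=0$ and $g(b)\le C$. Applying \eqref{eq:flux} to one-step moves with arbitrary $x$ gives
\begin{equation}\label{eq:potential}
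f(W')ww^\top f(W')\preceq g(W')-g(W)
\end{equation}
whenever $aI\preceq W\preceq W'=W+ww^\top\preceq bI$ and $\|w\|\le1$.

\emph{Step 2: Loewner's theorem.}
Every positive semidefinite increment is a sum of such steps, so $g$ is operator monotone on $[a,b]$. Put $\theta(y)=(2y-a-b)/(b-a)$. Lemma~\ref{lem:loewner} gives a finite positive measure $\rho$ on $[-1,1]$ with
\[
g(y)=\text{const}+\int\frac{\theta(y)}{1-\sigma\theta(y)}\,d\rho(\sigma),\qquad a<y<b .
\]
Since $g(b-\epsilon)-g(a+\epsilon)\le C$, monotone convergence yields
\begin{equation}\label{eq:mass}
\int\frac{d\rho(\sigma)}{1-\sigma^2}\le\frac C2 .
\end{equation}
In particular $\rho$ has no mass at $\pm1$.

In \eqref{eq:potential}, take $W=\operatorname{diag}(y_1,\dots,y_n)$ with $y_i\in(a,b)$, and $w=\sqrt\epsilon\,\one$, where $\one$ is the all-ones vector. The derivative of $\Theta\mapsto\Theta(I-\sigma\Theta)^{-1}$ in a direction $\Delta$ is $(I-\sigma\Theta)^{-1}\Delta(I-\sigma\Theta)^{-1}$. Dividing by $\epsilon$ and letting $\epsilon\to0$, we get for all $x\in\R^n$
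\[
\Big(\sum_ix_if(y_i)\Big)^2\le\frac2{b-a}\int\Big(\sum_i\frac{x_i}{1-\sigma\theta(y_i)}\Big)^2d\rho(\sigma).
\]
So sending the function $\sigma\mapsto(1-\sigma\theta(y))^{-1}$ to $f(y)$ defines a bounded linear functional on a subspace of $L^2(\rho)$. It is represented by some $h$ with $\int h^2d\rho\le2/(b-a)$. Put $d\kappa=h\,d\rho/\sqrt{1-\sigma^2}$. By Cauchy--Schwarz and \eqref{eq:mass},
\[
f(y)=\int_{(-1,1)}\frac{\sqrt{1-\sigma^2}}{1-\sigma\theta(y)}\,d\kappa(\sigma)\quad(a<y<b),\qquad
\|\kappa\|_{\rm TV}^2\le\frac C{b-a}.
\]

\emph{Step 3: identifying the measure.}
For $\sigma=0$ the last kernel equals $1$. For $\sigma\ne0$, define $s\in\R\setminus[-b,-a]$ by $\theta(-s)=1/\sigma$. The kernel is then a multiple of $1/(y+s)$ whose values at $y=a$ and $y=b$ have product $1$. Hence it equals $\pm\sqrt{(a+s)(b+s)}/(y+s)$. Changing variables gives \eqref{eq:rep} on $(a,b)$, with $\mu$ carried by $\R\setminus[-b,-a]$ and
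\[
|c|+\int\frac{d|\mu|(s)}{\sqrt{(a+s)(b+s)}}=\|\kappa\|_{\rm TV}.
\]
By analytic continuation, \eqref{eq:rep} also holds off the real axis. By Stieltjes inversion, $\mu$ is the vague limit of $-\pi^{-1}\im f(-s+i\eta)\,ds$ as $\eta\downarrow0$. So the representation is unique, and $\mu$ vanishes on $s<0$ because $f$ is holomorphic and real on $(0,\infty)$. This proves \eqref{eq:rep} and ``$\ge$'' in \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:powers}]
Any $f$ of the form \eqref{eq:rep} satisfies $|f(i\eta)|=O(1/\eta)$ as $\eta\downarrow0$. This excludes $p>2$. For $p\le2$, \eqref{eq:rep} holds with $c=0$. The measure is $\delta_0$ if $p=2$ and $\pi^{-1}\sin(\pi p/2)s^{-p/2}ds$ if $p<2$. It is positive, so \eqref{eq:arcsine} follows from \eqref{eq:exact} and
\[
\frac1{\sqrt{(a+s)(b+s)}}=\frac1\pi\int_a^b\frac{dy}{(y+s)\sqrt{(y-a)(b-y)}} .
\]
The two suprema follow from \eqref{eq:exact} by monotone convergence as $a\downarrow0$ or $b\uparrow\infty$, the Beta integral and the reflection formula.

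For $p=1$, substitute $y=a\sin^2t+b\cos^2t$ in \eqref{eq:arcsine}. This gives Gauss's integral for the arithmetic--geometric mean. Equivalently $C_1=(2kK(k)/\pi)^2$, where $K$ is the complete elliptic integral and $k^2=1-a/b$. With $k'=\sqrt{a/b}$, the expansion \cite[\S19.12]{DLMF} reads
\[
K(k)=\sum_{j\ge0}c_j^2\,(k')^{2j}\Big(\log\frac1{k'}+d_j\Big),\qquad c_j=4^{-j}\binom{2j}j,\quad0<d_j\le d_0=\log4 .
\]
As $c_j\le1$ and $\sum_jc_j(k')^{2j}=1/k$, we get $\log(4/k')\le K(k)\le k^{-1}\log(4/k')$. These are the two stated estimates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Every sequence considered is a run in $[1,1+T]$. For $p<1$ and $1<p\le2$, the upper bounds are in Proposition~\ref{prop:powers}, and the lower bounds follow by taking $u_t=e_1$ for all $t$.

\emph{The case $p=1$.}
By \eqref{eq:trace} and Proposition~\ref{prop:powers},
\[
M_1(d,T)\le\min\big\{d\log(1+T),\ \pi^{-2}\log^2(16(1+T))\big\}.
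\]
For the lower bounds put $L=\log T-6\log\log T$. By monotonicity we may assume $d\le L^2$. Then $T\ge3d^2Le^L$ for large $T$, and $d^2Le^{-L/2}\to0$. Lemmas~\ref{lem:path} and~\ref{lem:regimes} now give both asymptotic equivalences. The first implies that, for some $c>0$, we have $M_1(d,T)\ge\frac12d\log T$ whenever $d\le c\log T$. Monotonicity in $d$ gives the stated order for $T\ge e^{1/c}$, and $M_1\ge1/2$ covers smaller $T$.

\emph{The case $p>2$, upper bound.}
Restricting to the span of the $u_t$, we may assume $d\le T$. Lemma~\ref{lem:res} gives $\|\Phi\|\le1$ on $(-\infty,0]$, so $S_2\preceq I$. It also gives $\|\Phi\|\le\sqrt2$ on $[-\frac12,\frac12]$. For complex $|z|\le\frac12$ and $y\ge1$ we have $|y-z|\ge y/2$, so
\[
\|\Phi(z)\|^2\le4\tr S_2\le4d .
\]
In either half of this disc, the harmonic measure of the semicircle is $\frac2\pi\big|\arg\frac{1+2z}{1-2z}\big|\le\frac8\pi|z|$. Since $\log\|\Phi\|$ is subharmonic, $\|\Phi(z)\|\le\sqrt2\,(2d)^{4|z|/\pi}$. This is less than $2$ on the circle of radius $\epsilon=1/(4\log(2d))$.

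Put $\alpha=p/2$. Cauchy's formula on a keyhole contour gives, for $y\ge1$,
\[
y^{-\alpha}=\frac{\sin\pi\alpha}\pi\int_\epsilon^\infty\frac{s^{-\alpha}\,ds}{y+s}+\frac{\epsilon^{1-\alpha}}{2\pi}\int_{-\pi}^\pi\frac{e^{i(1-\alpha)t}\,dt}{y-\epsilon e^{it}} .
\]
As $|\sin\pi\alpha|\le\pi(\alpha-1)$, the triangle inequality gives $(x^\top S_px)^{1/2}\le3\epsilon^{1-\alpha}$. Thus
\[
\|S_p\|\le9\,(4\log(2d))^{p-2}.
\]

\emph{The case $p>2$, lower bound.}
Apply Lemma~\ref{lem:recycle} to the move of Lemma~\ref{lem:osc}, with $m=\lceil1/\tau\rceil$. For all large $N$ this gives a run in $[1,2]$ with $\|S_p\|\ge c'N^{p-2}$ and with dimension and length at most $e^{C'N}$. Here $c',C'>0$ depend only on $p$. Take $N=\log(\min\{d,T\})/C'$. Bounded values of $\min\{d,T\}$ are covered by $M_p\ge2^{-p}$.
\end{proof}

\section{Technical Results}\label{sec:tech}

We first show how to repeat a move.

\begin{lemma}\label{lem:recycle}
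Consider a move in $[a,b]$ with vector $x$, size $n$, gain $\gamma$ and flux at most $\beta>0$. For every integer $m\ge1$, some run in $[a,b]$ satisfies \eqref{eq:recycle}. If $b-a\le1$, its dimension and length are at most $6m(n+2)$.
\end{lemma}
\begin{proof}
Two moves $(x;W_0,\dots,W_k)$ and $(x';W'_0,\dots,W'_l)$ can be composed if the target of the first is the source of the second. In that case $(x,0)$ and $(0,x')$ have projections of equal length on each eigenspace of $W_k\oplus W'_0$. So some orthogonal $Q$ commuting with this matrix sends $(0,x')$ to $(x,0)$. Take the vector $(x,0)$, the matrices $W_i\oplus W'_0$, and then the matrices $Q(W_k\oplus W'_i)Q^\top$. This is a move from the first source to the second target. Gains add, and sizes at most add.

Let $\nu,\nu'$ be the source and target of the given move. For $0\le j\le m$ put
\[
\nu_j=\nu+(m-j)\beta\,\delta_a+j\beta\,\delta_b,\qquad
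\nu'_j=\nu'+(m-j)\beta\,\delta_a+j\beta\,\delta_b .
\]
Adding two idle coordinates gives a move from $\nu_j$ to $\nu'_j$ with gain $\gamma$ and size at most $n+2$.

For $j<m$, the flux bound says that $\nu_{j+1}$ stochastically dominates $\nu'_j$. Their quantile coupling therefore has only atoms $(y,y')$ with $y\le y'$, and it has at most $2(n+2)$ of them. Each atom is realised by a one-dimensional move from $y$ to $y'$, which needs only one step if $b-a\le1$. The direct sum of these moves leads from $\nu'_j$ to $\nu_{j+1}$.

Composing all $2m$ moves gives gain at least $m\gamma$, with a vector of squared norm $\|x\|^2+m\beta$. If $b-a\le1$, the size is at most $3m(n+2)$. Finally, prepend steps leading from $aI$ to the initial matrix, one eigenvector at a time. This produces a run and does not decrease the gain. If $b-a\le1$, it at most doubles the size.
\end{proof}

For $p>2$ we use two perturbations, modulated by a cosine and a sine. Their fluxes almost cancel, while their gains add.

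\begin{lemma}\label{lem:osc}
Let $p>2$ and $f(y)=y^{-p/2}$. There are $c,C>0$ such that, for all large $N$, there are $\tau\in[e^{-CN},1]$ and a move in $[1,2]$ with $\|x\|^2=2$, size at most $e^{CN}$, flux at most $C\tau$ and gain at least $c\tau N^{p-2}$.
\end{lemma}
\begin{proof}
Implied constants depend only on $p$. Put $\alpha=p/2$, $B=e^{3N}$, $\tau=B^{-4}$ and $n=\lceil2B^{10}\rceil$. Let $r_0=6-\sqrt{35}$, so that $r_0+1/r_0=12$, and define
\[
q_\pm(r)=r(1+r_0r)^\alpha e^{\pm iNr},\qquad q_+(r)=\sum_{k\ge1}q_kr^k .
\]
Cauchy's estimates on $|r|=2$ give $\sum_kk|q_k|\le B$ for large $N$. Define $v_1,v_2\in\R^n$ by $v_1+iv_2=(q_1,\dots,q_n)$. Let $J$ be the adjacency matrix of the path on $n$ vertices, and let $J_j=J+\tau v_jv_j^\top$. These matrices have spectra in $[-2,2+B^{-2}]$.

Our move is the direct sum, over $j=1,2$, of the one-step moves from $(12I+J)/8$ to $(12I+J_j)/8$ with vector $e_1$. Its gain is
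\[
\gamma=8^{p-1}\tau(g_1^2+g_2^2),\qquad g_j=e_1^\top(12I+J_j)^{-\alpha}v_j .
\]

\emph{Resolvent estimates.}
Write $z\in\C\setminus[-2,2]$ as $z=r+1/r$ with $|r|<1$, and note that $|r|\le2/|z|$. The symmetric matrix $R=(zI-J)^{-1}$ has entries
\[
R_{kl}=\frac{r^{l-k+1}(1-r^{2k})(1-r^{2(n+1-l)})}{(1-r^2)(1-r^{2n+2})},\qquad k\le l .
\]
We work in the region $|r|^n\le B^{-2}$. It contains the ellipse $|r|=\frac12$. It also contains the half-plane $\im z\ge\tau^2$, where $|r|^{-1}\ge1+\tau^2/2$ and so $|r|^{-n}\ge n\tau^2/2\ge B^2$.

In this region $|R_{kl}|\le3\min(k,l)|r|$. Hence $F_j=e_1^\top Rv_j$ and $H_j=v_j^\top Rv_j$ satisfy
\[
|F_j|\le3B|r|,\qquad|H_j|\le3B^2 .
\]
From $R_{1l}=(r^l-r^{2n+2-l})/(1-r^{2n+2})$ we also get
\begin{equation}\label{eq:F}
F_1\pm iF_2=q_\pm(r)+O(|r|/B).
\end{equation}
Multiply these two relations. Since $|q_\pm(r)|\le B|r|$ and $q_+q_-=r^2(1+r_0r)^{2\alpha}$, we obtain $F_1^2+F_2^2=O(|r|^2)$.

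\emph{The flux.}
An increasing affine change of variable preserves the maximum of the flux. So let $\nu,\nu'$ be the spectral measures of $(e_1,e_1)$ for $J\oplus J$ and $J_1\oplus J_2$, and put $G_\nu(z)=\int(z-s)^{-1}d\nu(s)$. For $\im z\ge\tau^2$ we have $G_\nu=2R_{11}=O(1)$. The Sherman--Morrison formula gives
\[
G_{\nu'}-G_\nu=\sum_{j=1}^2\frac{\tau F_j^2}{1-\tau H_j}=\tau(F_1^2+F_2^2)+O(\tau^2B^4|r|^2)=O(\tau|r|^2).
\]
The left side is the derivative of $\int\log(z-s)\,d(\nu'-\nu)(s)$, which vanishes at infinity. Integrating along a vertical ray shows that, uniformly in real $y$,
\[
\int\frac1\pi\arg(y+i\tau^2-s)\,d(\nu'-\nu)(s)=O(\tau).
\]
The integrand differs from $1_{\{s>y\}}$ by at most $\tau$ if $|s-y|>\tau$, and by at most $1$ otherwise. Also
\[
\nu([y-\tau,y+\tau])\le2\tau|G_\nu(y+i\tau)|=O(\tau),
\]
and the same holds for $\nu'$. So the flux is $O(\tau)$.

\emph{The gain.}
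On the ellipse $|r|=\frac12$,
\[
e_1^\top(zI-J_j)^{-1}v_j=\frac{F_j}{1-\tau H_j}=F_j+O(1/B).
\]
By Cauchy's formula and \eqref{eq:F},
\[
g_1+ig_2=\frac1{2\pi i}\oint(12+z)^{-\alpha}q_+(r)\,dz+O(1/B).
\]
We have $r_0(12+z)=(1+r_0r)(1+r_0/r)$ and $dz=(1-r^{-2})\,dr$, and the change of variable reverses orientation. So the main term is $r_0^\alpha$ times the constant Laurent coefficient of $(1-r^2)(1+r_0/r)^{-\alpha}e^{iNr}$. With $\zeta=-ir_0N$, multiplying the series shows that this coefficient is
\[
{}_1F_1(\alpha;1;\zeta)-r_0^2\,\frac{\alpha(\alpha+1)}2\,{}_1F_1(\alpha+2;3;\zeta).
\]
By Lemma~\ref{lem:kummer}, its modulus is asymptotic to $(1-r_0^2)(r_0N)^{\alpha-1}/\Gamma(\alpha)$. Hence $g_1^2+g_2^2\ge cN^{p-2}$.
\end{proof}

For $p=1$ we use an explicit increasing path whose eigenvalues grow at a common rate while its eigenvectors rotate. Given $\ell,s_1>0$, define $d\times d$ matrices by
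\[
\Lambda=\operatorname{diag}(e^\ell,\dots,e^{d\ell}),\qquad
A_{jk}=\frac1{2\sinh(\ell(j-k)/2)}\ \ (j\ne k),\qquad A_{jj}=0,
\]
\[
\Sigma=\int_0^{s_1}e^{-sA}\one\one^\top e^{sA}\,ds .
\]
The matrix $A$ is antisymmetric, so $e^{sA}$ is orthogonal.

\begin{lemma}\label{lem:path}
For $s\ge0$ we have $\|\Lambda^{-1/2}e^{sA}\Lambda^{1/2}\|\le e^{s/2}$. If $L\ge\max(1,d\ell+s_1)$ and $T\ge3d^2Le^L$, then
\[
M_1(d,T)\ge\|\Sigma\|-12d^2Le^{-L/2}.
\]
\end{lemma}
\begin{proof}
Let $W(s)=e^se^{-sA}\Lambda e^{sA}$. Comparing entries shows that $\Lambda+\Lambda A-A\Lambda=\Lambda^{1/2}\one\one^\top\Lambda^{1/2}$. Therefore
\[
W(s)^{-1/2}\,\dot W(s)\,W(s)^{-1/2}=e^{-sA}\one\one^\top e^{sA},
\]
and in particular $0\preceq\dot W\preceq d\cdot W$. The first claim is a rewriting of $W(s)\succeq W(0)$.

On $[0,s_1]$ we have $I\preceq W\preceq e^LI$. Divide this interval into $\lceil s_1de^L\rceil$ equal parts, of length $h\le e^{-L}/d$. Each increment of $W$ has norm at most $1$, so it is a sum of $d$ terms $uu^\top$ with $\|u\|\le1$. Going from $I$ to $\Lambda$ takes at most $de^L$ further steps, which add positive semidefinite terms to $S_1$. In total we use at most $3d^2Le^L$ steps.

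Fix one part $[s,s+h]$ and write $W=W(s)$. Every $V$ between $W$ and $W(s+h)$ satisfies $W\preceq V\preceq e^{dh}W$. Operator monotonicity of the square root gives $\|V^{1/2}-W^{1/2}\|\le dh\,e^{L/2}\le e^{-L/2}$. Since $V\succeq I$, it follows that $\|V^{-1/2}W^{1/2}-I\|\le e^{-L/2}$. Hence for every $\Delta\succeq0$,
\[
\|V^{-1/2}\Delta V^{-1/2}-W^{-1/2}\Delta W^{-1/2}\|\le3e^{-L/2}\tr(W^{-1}\Delta).
\]
Also $\tr\big(W^{-1}(W(s+h)-W)\big)\le2d^2h$. So the contributions of this part to $S_1$ and to $\Sigma$ are both within $6d^2he^{-L/2}$ of $W^{-1/2}(W(s+h)-W)W^{-1/2}$. Sum over the parts.
\end{proof}

\begin{lemma}\label{lem:regimes}
Let $L\to\infty$, with $d$ varying with $L$. One can choose $\ell,s_1$ with $d\ell+s_1\le L$ so that $\|\Sigma\|\ge(1-o(1))dL$ if $d/L\to0$, and $\|\Sigma\|\ge(1-o(1))L^2/\pi^2$ if $d/L\to\infty$.
\end{lemma}
\begin{proof}
Put $v=\sum_{k\ge1}k/\sinh(k\ell/2)$. Extending $x\in\R^d$ by zero to all integer indices, we have
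\begin{equation}\label{eq:A}
(Ax)_j=\sum_{k\ge1}\frac{x_{j-k}-x_{j+k}}{2\sinh(k\ell/2)} .
\end{equation}

\emph{Suppose $d/L\to0$.}
Take $\ell=\sqrt{L/d}\to\infty$ and $s_1=L-d\ell\sim L$. Then $v=O(e^{-\ell/2})$. The vector $x_j=\min\{1,\ell j/d,\ell(d+1-j)/d\}$ satisfies $\|x-\one\|^2\le2d/\ell$. Its extension by zero is $(\ell/d)$-Lipschitz, so \eqref{eq:A} gives $|(Ax)_j|\le v\ell/d$. For $0\le s\le L=d\ell^2$,
\[
\|e^{-sA}\one-\one\|\le2\|x-\one\|+s\|Ax\|\le\sqrt d\,\big(\sqrt{8/\ell}+\ell^3v\big)=o(\sqrt d).
\]
Thus $\|\Sigma\|\ge\one^\top\Sigma\one/d=(1-o(1))dL$.

\emph{Suppose $d/L\to\infty$.}
Fix $\epsilon\in(0,1)$ and $H\ge1$. Take $\ell=(1-\epsilon)L/d\to0$ and $s_1=Hd/v$. Riemann sums give
\[
\ell^2v\to\int_0^\infty\frac{y\,dy}{\sinh(y/2)}=\pi^2,\qquad\sum_{k\ge1}\frac{k^2}{\sinh(k\ell/2)}=O(\ell^{-3}).
\]
In particular $d/v=o(d\ell)$, so eventually $d\ell+s_1\le L$.

Let $U(\sigma)=\exp(\sigma(d/v)A)$. For $\phi\in C_c^\infty(0,1)$, extended by zero, let $[\phi]=d^{-1/2}(\phi(j/d))_{j\le d}$ and $\phi_\sigma=\phi(\cdot-\sigma)$. We claim that for all $\phi,\psi\in C_c^\infty(0,1)$ and $\sigma\ge0$,
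\begin{equation}\label{eq:weak}
[\psi]^\top U(\sigma)[\phi]\to\int_0^1\psi\,\phi_\sigma .
\end{equation}

First suppose that $\phi_\sigma$ is supported in $(0,1)$. Taylor's formula in \eqref{eq:A} gives
\[
\big\|(d/v)A[\phi_t]+[\phi_t']\big\|=O\big(1/(d\ell)\big)\qquad\text{uniformly in } 0\le t\le\sigma .
\]
Integrating the derivative of $t\mapsto U(\sigma-t)[\phi_t]$ shows that $\|U(\sigma)[\phi]-[\phi_\sigma]\|\to0$. This gives \eqref{eq:weak}.

In general, choose $\delta>0$ with $\psi$ supported in $(0,1-3\delta)$. By a partition of unity we may assume that the support of $\phi$ has diameter less than $\delta$. If $\phi_\sigma$ is not supported in $(0,1)$, then the right side of \eqref{eq:weak} is zero, and $\phi_t$ is supported in $(1-2\delta,1)$ for some $t\in[0,\sigma]$. By the first case, the left side is $[\psi]^\top U(\sigma-t)[\phi_t]+o(1)$. By Lemma~\ref{lem:path},
\[
\big|[\psi]^\top U(\sigma-t)[\phi_t]\big|\le\|\Lambda^{1/2}[\psi]\|\,e^{\sigma d/(2v)}\,\|\Lambda^{-1/2}[\phi_t]\|=O\big(e^{(\sigma d/v-\delta d\ell)/2}\big),
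\]
which tends to zero. This proves \eqref{eq:weak}.

Since $U(\sigma)$ is orthogonal, approximating $1_{(0,1)}$ in $L^2$ by smooth functions yields $\one^\top U(\sigma)\one/d\to(1-|\sigma|)_+$ for every real $\sigma$. Let $w=\int_0^HU(-\sigma)\one\,d\sigma$. By dominated convergence,
\[
\frac{\|w\|^2}d\to\int_0^H\!\!\int_0^H(1-|\sigma-\sigma'|)_+\,d\sigma\,d\sigma'=H-\frac13 .
\]
By Cauchy--Schwarz,
\[
w^\top\Sigma w=\frac dv\int_0^H\big(w^\top U(-\sigma)\one\big)^2d\sigma\ge\frac d{vH}\|w\|^4 .
\]
Hence $\liminf\|\Sigma\|/L^2\ge(1-\epsilon)^2(1-\frac1{3H})/\pi^2$. Let $\epsilon\to0$ and $H\to\infty$ slowly enough.
\end{proof}

We close with the two classical results quoted above. For the first, see \cite[Chapter~V]{Bhatia} or \cite{Simon}.

\begin{lemma}[Loewner's theorem]\label{lem:loewner}
Let $g:(-1,1)\to\R$ satisfy $g(X)\preceq g(Y)$ for all real symmetric $X\preceq Y$, of any size, with spectra in $(-1,1)$. Then there is a finite positive measure $\rho$ on $[-1,1]$ such that
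\[
g(\theta)=g(0)+\int\frac{\theta}{1-\sigma\theta}\,d\rho(\sigma).
\]
\end{lemma}

No continuity is assumed. The usual statement concerns Hermitian matrices. Its hypothesis follows from ours by viewing $\C^n$ as $\R^{2n}$. The second result is in \cite[\S13.7]{DLMF}.

\begin{lemma}[Kummer's function]\label{lem:kummer}
Let $\alpha,\beta>0$ and ${}_1F_1(\alpha;\beta;\zeta)=\sum_{k\ge0}\frac{(\alpha)_k}{(\beta)_k}\frac{\zeta^k}{k!}$. As $\zeta\to\infty$ along the imaginary axis,
\[
{}_1F_1(\alpha;\beta;\zeta)=\frac{\Gamma(\beta)}{\Gamma(\alpha)}\,e^\zeta\zeta^{\alpha-\beta}(1+o(1))+O(|\zeta|^{-\alpha}).
\]
\end{lemma}

\section{Conclusions}

In trace, the Elliptical Potential Lemma has one critical exponent, $p=1$. In a single direction it has a second one, $p=2$, beyond which no dimension-free bound exists. Our lower bounds concern arbitrary sequences, and do not by themselves give lower bounds for a bandit or optimization algorithm. We have not determined the leading constant of $M_1(d,T)$ when $d$ is proportional to $\log T$, nor that of $M_p(d,T)$ for $p>2$. It would also be useful to know the exact bound for the discounted sums of \cite{XWWL}.

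\end{document}
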